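\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\lb}{\bar\ell}
\newcommand{\qd}{\dot{\bar q}}

\begin{document}

\title{Limits of strong stationarity for the control of viscous damage models with kinks in the fatigue law}
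\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the strong stationarity conditions of Betz for two viscous damage models extend to fatigue laws which are Lipschitz continuous and directionally differentiable, but have kinks. The history is a time convolution with a bounded nonnegative kernel, and the loads are unconstrained $L^2$ functions. The answer depends on the gaps of the kernel, that is, on the maximal intervals where it vanishes. If the history acts pointwise in space, strong stationarity is necessary for optimality, for all such fatigue laws and all differentiable objectives, if and only if there is at most one gap. If the damage is first averaged over small cubes, it can fail as soon as there is one gap which does not begin at time zero, as for a finite memory. In this case, for a fixed piecewise affine law with two kinks and a fixed load, it is coNP-hard to decide from the targets of a tracking objective whether the load is the global minimizer or admits a descent direction.
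\end{abstract}

\section{Introduction}

Evolutionary variational inequalities (EVIs) with a history operator describe materials which remember their past, see \cite{SM} (frictional contact) and \cite{ACO} (damage with fatigue). General criteria for the directional differentiability of their solution maps can be found in \cite[Thm.\,3.11]{Betz} and, for related inequalities, in the recent work \cite{Sz}.

Less is known about their \emph{optimal control}. Building on \cite{B19}, Betz \cite{Betz} derived strong stationarity conditions for two viscous damage models with fatigue. There, as in the rate-independent setting of \cite{BRI}, the fatigue degradation function $\kappa$ is differentiable. This excludes piecewise affine laws, in which the toughness begins to fall at a threshold and stops falling at a residual value. Functions with kinks are admitted in \cite{B23}, but the optimality system obtained there falls short of strong stationarity, and \cite[Rem.\,4.11]{Betz} suggests that this loss cannot be avoided. We are not aware of a published example or lower bound that settles the matter.

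Our aim is to locate the point at which strong stationarity is lost. Both models from \cite{Betz} can be written as
\begin{equation}\label{evi}\tag{EVI}
\dot q(t)\in\CC,\qquad \dual{\V\dot q(t)+\kappa(Hq(t))-\A q(t)-\B\ell(t)}{v-\dot q(t)}\ge0\quad\forall\,v\in\CC,\qquad q(0)=0,
\end{equation}
a.e.\ in $(0,T)$. Here $q$ is the damage, $\ell\in L^2(0,T;L^2(\Omega))$ is the load, $\CC$ is a cone of nonnegative functions, and $\V,\A,\B$ are the linear operators listed in Assumption \ref{as:stand}. We take $\kappa$ Lipschitz continuous and directionally differentiable, and we consider history operators of Volterra type, cf.\ \cite[Rem.\,3.2]{Betz},
\begin{equation}\label{eq:H}
Hq(t)=\int_0^t a(t-s)\,Mq(s)\,ds .
\end{equation}
The scalar kernel $a$ is bounded and nonnegative. The operator $M$ is either the identity (\emph{local} history) or, in the spirit of nonlocal damage theory \cite{PB}, the mean over a small cube (\emph{averaged} history). A \emph{gap} is a maximal open interval on which $a$ vanishes, and a gap is \emph{proper} if it does not begin at $0$. In this setting we prove the following for each of the two models.
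\begin{itemize}
\item For local history, all local minimizers are strongly stationary, for every $\kappa$ and every differentiable objective, if and only if $a$ has \emph{at most one gap}. With two gaps, no other pointwise relation between the multipliers $\lambda$ and $\mu$ of the optimality system repairs the failure.
\item For averaged history, the same holds if and only if $a$ has \emph{no proper gap}.
\item For averaged history with a proper gap, recognizing optimality is \emph{coNP-hard}. The model and the load are fixed, $\kappa$ is a fixed piecewise affine function with two kinks, and only the targets in a quadratic objective vary.
\end{itemize}
Consider, for instance, the finite memory $a=\chi_{(0,T/2)}$. Neither this kernel alone nor spatial averaging alone (with $a\equiv1$) harms strong stationarity, while their combination leads to a coNP-hard problem.

The value of strong stationarity lies in the fact that it expresses the absence of descent directions (B-stationarity) through linear adjoint equations and pointwise sign conditions, see \cite{SS} in finite dimensions and \cite{Mi,MS,B19,BC} in function spaces. It is known that it may fail in the presence of control constraints, see e.g.\ \cite{W14}. In our examples the controls are distributed and unconstrained, and the obstruction comes from the memory. It is also known that testing local minimality is coNP-hard for general piecewise affine functions on $\R^n$, see \cite{TS} and the references therein, while it is tractable under a linear independence condition on the kinks \cite{GW}. In these hardness results the non-smooth function is part of the input. Here the whole non-smooth structure is fixed in advance by a damage model.

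Several of our tools are borrowed. The density argument in Lemma \ref{lem:red} goes back to \cite{Mi} and is used as in \cite{B19,Betz}. The separation step in Theorem \ref{thm:crit} is familiar from quasidifferential calculus \cite{DR}. Bounding the adjoint state from below by a multiple of the distance to the obstacle in order to prove optimality is an idea from second-order theory for the obstacle problem \cite{KW,CW}. The relation between $\ell^1$ distances and cuts is classical \cite{DL}.

The paper is organized as follows. In section \ref{sec:crit} we reduce the difference between B-stationarity and strong stationarity to a single sign condition (Theorem \ref{thm:crit}).

Section \ref{sec:pos} verifies this condition in three situations (Theorem \ref{thm:pos}). It shows that the hypotheses of our counterexamples cannot be dropped.

Section \ref{sec:neg} contains the main results. We first construct a family of tracking problems whose optimality question is an explicit integral inequality (Proposition \ref{prop:test}). In subsection \ref{sec:loc} this yields the classification for local history (Theorem \ref{thm:loc}). In subsection \ref{sec:av} we encode the maximum cut problem in the averaged model (Theorem \ref{thm:hard}).

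\subsection*{Notation}
We fix $T>0$ and write $Q:=(0,T)\times\Omega$. As in \cite{Betz}, $H^1_0(0,T;X)$ and $H^1_T(0,T;X)$ consist of the functions in $H^1(0,T;X)$ which vanish at $0$ and at $T$, respectively. The bracket $\dual{\cdot}{\cdot}$ is the pairing between $Y^*$ and $Y$ or, for time-dependent arguments, between $L^2(0,T;Y^*)$ and $L^2(0,T;Y)$. A norm without index is that of $L^2(Q)$. We write $\KK^\circ$ for the polar cone, $[\sigma]^\perp$ for the kernel of a functional $\sigma$, $\chi_E$ for a characteristic function, and $x^\pm:=\max(\pm x,0)$. Further, $\II\eta(t):=\int_0^t\eta(s)\,ds$. The letters $c$ and $C$ stand for positive constants which may change from line to line.

\section{A criterion for strong stationarity}\label{sec:crit}

We are concerned with the problem
\begin{equation}\label{P}\tag{P}
\min_{\ell\in L^2(Q)}\ J(q,\ell)\qquad\text{s.t.}\quad q\text{ solves \eqref{evi} with load }\ell .
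\end{equation}
The following hypotheses are in force in the entire paper.

\begin{assumption}\label{as:stand}
Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain and let $\alpha,\beta,\epsilon>0$.
\begin{enumerate}
\item We set $\CC:=\{v\in Y:v\ge0\text{ a.e.}\}$. The space $Y$ and the operators $\V,\A:Y\to Y^*$, $\B:L^2(\Omega)\to Y^*$ are given by one of the lines
\begin{align*}
&\text{(I)} && Y=H^1_0(\Omega), && \V=-\epsilon\Delta, && \A=\alpha\Delta, && \B=\text{embedding},\\
&\text{(II)} && Y=L^2(\Omega), && \V=\epsilon\,\mathbb I, && \A=\beta(\B-\mathbb I), && \B=\beta(\beta\,\mathbb I-\alpha\Delta)^{-1},
\end{align*}
with the Neumann Laplacian in (II).
\item $H$ is given by \eqref{eq:H} with $0\le a\in L^\infty(0,T)$. Either $M=\mathbb I$, or $M=M_r$ for some $r>0$, where
\[
M_rv(x):=(2r)^{-N}\int_{\Omega\cap(x+(-r,r)^N)}v(y)\,dy .
\]
\item $\kappa:\R\to\R$ is Lipschitz continuous with constant $L_\kappa$, has one-sided derivatives $\kappa'_\pm$ everywhere, and is differentiable at every point of $(-\infty,0]$.
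\item $J:L^2(0,T;Y)\times L^2(Q)\to\R$ is Fr\'echet-differentiable.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:models}
Setting (I) is the model with $H^1_0$-viscosity from \cite[Sec.\,4.1]{Betz}. Setting (II) is the two-field model from \cite[Sec.\,4.2]{Betz}, after the second field $\varphi=\B(q+\ell/\beta)$ has been eliminated from the state system and the objective. Every state satisfies $Hq\ge0$, so that the last requirement on $\kappa$ can always be met by redefining $\kappa$ on $(-\infty,0)$.

In both settings $\V$ and $\A$ are self-adjoint. Moreover, for $v\in C_c^\infty(\Omega)$, each of $v$, $\V v$, $\A v$ belongs to $L^2(\Omega)$ and is the image under $\B$ of a fixed linear combination of $v$ and $\Delta v$. In (II) this follows from $v=\B(v-\frac\alpha\beta\Delta v)$ and $\A v=\B(\alpha\Delta v)$. In particular, $\B$ has dense range.
\end{remark}

We split the directional derivative of $\kappa$ as
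\begin{equation}\label{eq:split}
\kappa'(h;y)=\kappa_0'(h)\,y+j(h)\,|y|,\qquad \kappa_0':=\tfrac12(\kappa'_++\kappa'_-),\quad j:=\tfrac12(\kappa'_+-\kappa'_-).
\end{equation}
A point $\theta$ with $j(\theta)\neq0$ is a \emph{kink}. It is \emph{convex} if $j(\theta)>0$ and \emph{concave} if $j(\theta)<0$. The set $\Theta\subset(0,\infty)$ of kinks is at most countable \cite[Thm.\,17.9]{HS}.

For $z\in Y^*$, let $f(z)\in\CC$ be the solution of $\dual{\V f(z)-z}{v-f(z)}\ge0$ for all $v\in\CC$. As $\CC$ is polyhedric, the Lipschitz map $f:Y^*\to Y$ is directionally differentiable \cite{Mi,Ha}, and $\eta=f'(z;v)$ is characterized by
\begin{equation}\label{eq:fprime}
\eta\in\KK,\quad v-\V\eta\in\KK^\circ,\quad\dual{v-\V\eta}{\eta}=0,\qquad\text{where }\ \KK:=\overline{\R^+(\CC-f(z))}\cap[\V f(z)-z]^\perp .
\end{equation}

\begin{lemma}[Control-to-state map]\label{lem:S}
Let $\B\ell$ in \eqref{evi} be replaced by $g\in L^2(0,T;Y^*)$. Then there is a unique solution $q=S(g)$. The map $S:L^2(0,T;Y^*)\to H^1_0(0,T;Y)$ is Lipschitz continuous and directionally differentiable, and $\delta q=S'(g;\delta g)$ is the unique solution of
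\begin{equation}\label{eq:lin}
\dot{\delta q}=f'\big(\A q+g-\kappa(Hq);\ \A\delta q+\delta g-\kappa'(Hq;H\delta q)\big),\qquad\delta q(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The problem satisfies \cite[Assumption 3.1]{Betz} with $X=L^2(\Omega)$, $Z=Y^*$ and the dissipation $R(\zeta,\eta)=\int_\Omega\kappa(\zeta)\eta\,dx$ for $\eta\in\CC$, $R(\zeta,\eta)=\infty$ otherwise. The non-linearity of the associated ODE is $\mathcal F(\zeta,z)=f(z-\kappa(\zeta))$. It is a composition of Lipschitz continuous, directionally differentiable maps. The assertions are thus \cite[Thm.\,3.8, Prop.\,3.9, Thm.\,3.11]{Betz}.
\end{proof}

The reduced objective is $\hat J(\ell):=J(S(\B\ell),\ell)$. Given a load $\lb$, we abbreviate
\[
\bar q:=S(\B\lb),\qquad\bar h:=H\bar q,\qquad\bar z:=\A\bar q+\B\lb-\kappa(\bar h),\qquad\bar\sigma:=\V\qd-\bar z,
\]
and all derivatives of $J$ are taken at $(\bar q,\lb)$. In terms of the slack $\bar\sigma$, \eqref{evi} says that $\qd(t)\in\CC$, that $\bar\sigma(t)$ is nonnegative on $\CC$, and that $\dual{\bar\sigma(t)}{\qd(t)}=0$. Let $\KK(t)$ be the cone in \eqref{eq:fprime} for $z=\bar z(t)$, and let $\K$ be the closed convex cone of all $\eta\in L^2(0,T;Y)$ with $\eta(t)\in\KK(t)$ a.e. For $v\in Y$, the definitions give
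\begin{align}
|v|\le C\,\qd(t)\ \text{ a.e.\ in }\Omega&\quad\Longrightarrow\quad\pm v\in\KK(t),\label{eq:K1}\\
v\in\KK(t)&\quad\Longrightarrow\quad v\ge0\ \text{ a.e.\ where }\qd(t)=0.\label{eq:K2}
\end{align}
Finally, with $\hat a(t):=\int_0^ta(s)\,ds$, we put
\begin{equation}\label{eq:G}
G\eta(t):=H\II\eta(t)=\int_0^t\hat a(t-s)\,M\eta(s)\,ds,\qquad\text{so that}\quad\bar h=G\qd .
\end{equation}

\begin{definition}
A load $\lb$ is \emph{B-stationary} if $\hat J'(\lb;\delta\ell)\ge0$ for all $\delta\ell\in L^2(Q)$. It is \emph{strongly stationary} if there are $\xi\in H^1_T(0,T;Y^*)$, $\lambda\in L^2(0,T;Y)$ and $\mu\in L^2(Q)$ with
\begin{subequations}\label{eq:ss}
\begin{gather}
-\dot\xi-\A\lambda+H^*\mu=\partial_qJ,\label{eq:ssa}\\
\dual{\xi(t)}{f'(\bar z(t);v)}\ge\dual{v}{\lambda(t)}\quad\forall\,v\in Y^*,\ \text{a.e.\ in }(0,T),\label{eq:ssb}\\
\kappa'_+(\bar h)\,\lambda\le\mu\le\kappa'_-(\bar h)\,\lambda\quad\text{a.e.\ in }Q,\label{eq:ssc}\\
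\B^*\lambda+\partial_\ell J=0.\label{eq:ssd}
\end{gather}
\end{subequations}
\end{definition}

Every local minimizer is B-stationary. If $\kappa$ is differentiable, then $\mu=\kappa'(\bar h)\lambda$, and \eqref{eq:ss} is the system of \cite[Thms.\,4.9, 4.16]{Betz}, with the second adjoint state eliminated in (II). Condition \eqref{eq:ssc} is the usual one for a non-smooth superposition operator, cf.\ \cite{MS,B23}. It means that $\mu y\ge\lambda\,\kappa'(\bar h;y)$ for all $y\in\R$. Note that \eqref{eq:ssd} has at most one solution $\lambda$, since $\B$ has dense range.

Suppose that $\lambda$ solves \eqref{eq:ssd}. Then $\hat J'(\lb;\delta\ell)=D(\B\delta\ell)$, where
\[
D(g):=\dual{\partial_qJ}{S'(\B\lb;g)}-\dual{g}{\lambda}
\]
is Lipschitz continuous on $L^2(0,T;Y^*)$. We call $(\eta,\nu)\in\K\times L^2(0,T;Y^*)$ a \emph{complementary pair} if $\nu(t)\in\KK(t)^\circ$ and $\dual{\nu(t)}{\eta(t)}=0$ a.e. By \eqref{eq:fprime} and \eqref{eq:lin}, we have $S'(\B\lb;g)=\II\eta$ if and only if
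\begin{equation}\label{eq:param}
g=\V\eta+\nu-\A\II\eta+\kappa'(\bar h;G\eta)
\end{equation}
with a complementary pair $(\eta,\nu)$. In this case
\begin{equation}\label{eq:D}
D(g)=\Lambda(\eta)-\dual{\nu}{\lambda},\qquad
\Lambda(\eta):=\dual{\partial_qJ+\A\lambda}{\II\eta}-\dual{\V\lambda}{\eta}-\int_Q\lambda\,\kappa'(\bar h;G\eta).
\end{equation}

\begin{lemma}[B-stationarity]\label{lem:red}
The load $\lb$ is B-stationary if and only if \eqref{eq:ssd} has a solution $\lambda\in\K$ and $\Lambda\ge0$ on $\K$. If this is so, then
\begin{equation}\label{eq:sym}
\int_Q j(\bar h)\,\lambda\,|G\eta|\le0\qquad\text{whenever }\pm\eta\in\K .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lb$ be B-stationary. Testing with $\pm\delta\ell$ and using Lemma \ref{lem:S}, we find $|\partial_\ell J\,\delta\ell|\le C\|\B\delta\ell\|_{L^2(0,T;Y^*)}$. Hence \eqref{eq:ssd} has a solution $\lambda\in L^2(0,T;Y)$. As $D$ is continuous and nonnegative on a dense set, $\Lambda(\eta)\ge\dual{\nu}{\lambda}$ holds for all complementary pairs. The pairs $(\eta,0)$ give $\Lambda\ge0$ on $\K$. Next, let $\eta_0:=f'(\bar z;\V\lambda)\in\K$ and $\nu:=\V(\lambda-\eta_0)$. By \eqref{eq:fprime}, $(0,\nu)$ is complementary and $\dual{\nu}{\eta_0}=0$. Thus $0\ge\dual{\nu}{\lambda}=\dual{\V(\lambda-\eta_0)}{\lambda-\eta_0}$, that is, $\lambda=\eta_0\in\K$.

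The converse is clear from \eqref{eq:D}, and \eqref{eq:sym} is the inequality $\Lambda(\eta)+\Lambda(-\eta)\ge0$.
\end{proof}

\begin{theorem}[The missing sign condition]\label{thm:crit}
A load $\lb$ is strongly stationary if and only if it is B-stationary and the solution $\lambda$ of \eqref{eq:ssd} satisfies
\begin{equation}\label{eq:sign}
j(\bar h)\,\lambda\le0\quad\text{a.e.\ in }Q .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:ss}. Then \eqref{eq:sign} follows from \eqref{eq:ssc}. For a complementary pair we have $\eta=f'(\bar z;\V\eta+\nu)$. Testing \eqref{eq:ssa} with $\II\eta$ and using \eqref{eq:ssb}, \eqref{eq:ssc}, we obtain
\[
\Lambda(\eta)-\dual{\nu}{\lambda}=\dual{\xi}{\eta}-\dual{\V\eta+\nu}{\lambda}+\int_Q\big(\mu\,G\eta-\lambda\,\kappa'(\bar h;G\eta)\big)\ge0 .
\]
So $\lb$ is B-stationary.

Conversely, let $\lb$ be B-stationary and assume \eqref{eq:sign}. The set $\mathcal U$ of all $\mu\in L^2(Q)$ which satisfy \eqref{eq:ssc} is nonempty, convex and weakly compact. Let $\xi_\mu\in H^1_T(0,T;Y^*)$ solve \eqref{eq:ssa}. As $\min_{\mu\in\mathcal U}\int_Q\mu y=\int_Q\lambda\,\kappa'(\bar h;y)$ for all $y\in L^2(Q)$, Lemma \ref{lem:red} yields
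\[
\max_{\mu\in\mathcal U}\ \dual{\xi_\mu-\V\lambda}{\eta}=\Lambda(\eta)\ge0\qquad\forall\,\eta\in\K .
\]
If the convex, weakly compact set $\{\V\lambda-\xi_\mu:\mu\in\mathcal U\}$ were disjoint from $\K^\circ$, strict separation would produce $\eta\in\K^{\circ\circ}=\K$ for which this maximum is negative. Hence there is $\mu\in\mathcal U$ such that $\xi:=\xi_\mu$ satisfies $\dual{\xi}{\eta}\ge\dual{\V\eta}{\lambda}$ on $\K$. For $v\in L^2(0,T;Y^*)$ and $\eta:=f'(\bar z;v)$, \eqref{eq:fprime} and $\lambda\in\K$ imply $\dual{\V\eta}{\lambda}\ge\dual{v}{\lambda}$. This is the integrated form of \eqref{eq:ssb}. The pointwise form follows by choosing $v=\chi_E\,v_0$, with $E\subset(0,T)$ measurable and $v_0$ from a countable dense subset of $Y^*$.
\end{proof}

\section{Kernels which preserve strong stationarity}\label{sec:pos}

Condition \eqref{eq:sign} only concerns the set $\NN:=\{(t,x)\in Q:\bar h(t,x)\in\Theta\}$, on which the fatigue is at a kink. In this section we relate $\NN$ to the zeros of the kernel.

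\subsection{Preliminaries}

\begin{definition}[Gaps]
A \emph{gap} of $a$ is a maximal open subinterval of $(0,T)$ on which $a=0$ a.e. Its \emph{level} is the constant value of $\hat a$ on it. A gap is \emph{initial} if its level is zero, that is, if it has the form $(0,r_0)$. Otherwise it is \emph{proper}.
\end{definition}

Since $\hat a$ is nondecreasing, different gaps have different levels. An initial gap models a delayed onset of fatigue, and a gap which ends at $T$ models a finite memory.

\begin{lemma}\label{lem:plateau}
For every load $\lb$ the following holds.
\begin{enumerate}
\item For a.a.\ $(t,x)\in\NN$ and a.a.\ $s\in(0,t)$ with $M\qd(s,x)>0$, the number $\hat a(t-s)$ is the level of a gap.
\item If $a$ has no initial gap, then $\qd=0$ a.e.\ in $\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $\bar h(\cdot,x)$ is continuous and nondecreasing for a.a.\ $x$. Since $\Theta$ is countable, a.a.\ $(t,x)\in\NN$ are such that $t$ lies in an open interval on which $\bar h(\cdot,x)$ is constant. For two points $t<t'$ of such an interval,
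\[
0=\int_0^t\big(\hat a(t'-s)-\hat a(t-s)\big)M\qd(s,x)\,ds+\int_t^{t'}\hat a(t'-s)\,M\qd(s,x)\,ds .
\]
Both integrands are nonnegative, so they vanish a.e. The first one shows that $\hat a$ is constant on $[t-s,t'-s]$ for a.a.\ $s<t$ with $M\qd(s,x)>0$. This is the first assertion.

If there is no initial gap, then $\hat a>0$ on $(0,T]$, and the second integrand shows that $M\qd=0$ a.e.\ in $\NN$. For $M=\mathbb I$ we are done. For $M=M_r$, note that $M_r\qd(t,x)=0$ forces $\qd(t,\cdot)=0$ a.e.\ near $x$, and hence at $x$ if this is a Lebesgue point.
\end{proof}

\subsection{Main result}

\begin{theorem}[Equivalence of B- and strong stationarity]\label{thm:pos}
Every B-stationary load is strongly stationary in each of the following cases:
\begin{enumerate}
\item $a$ has no proper gap;
\item $M=\mathbb I$ and $a$ has at most one gap;
\item $a$ has no initial gap, and the kinks of $\kappa$ are all convex or all concave.
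\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:crit} we have to verify \eqref{eq:sign}. The first case is elementary. Lemma \ref{lem:plateau}.1 and \eqref{eq:G} give $\bar h=0$ a.e.\ in $\NN$. As $0\notin\Theta$, the set $\NN$ is negligible.

In the other two cases $\NN$ may have positive measure. In view of the first case, we may assume in both that there is no initial gap. Then Lemma \ref{lem:plateau}.2, \eqref{eq:K2} and $\lambda\in\K$ imply
\begin{equation}\label{eq:lampos}
\lambda\ge0\quad\text{a.e.\ in }\NN .
\end{equation}
Thus \eqref{eq:sign} holds at concave kinks, and it remains to show that $\lambda=0$ a.e.\ on $\{\bar h=\theta\}$ for each convex kink $\theta$. If all kinks are convex, we insert $\eta=\qd$ in \eqref{eq:sym} and get $\int_\NN j(\bar h)\lambda\bar h\le0$. Together with \eqref{eq:lampos}, this settles the third case.

Now let $M=\mathbb I$ and let $a$ have exactly one gap, of level $\hat a_1>0$. Take a nonnegative $\psi\in C_c^\infty(0,\infty)$ and set $\eta:=\psi'(\bar q)\qd$. By Lemma \ref{lem:plateau}.1 and \eqref{eq:G},
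\[
\bar h=\hat a_1\,\bar q\qquad\text{and}\qquad G\eta=\hat a_1\,\II\eta=\hat a_1\,\psi(\bar q)\qquad\text{a.e.\ in }\NN .
\]
The functions $\eta_k:=\psi'(\bar q)\min(\qd,k)$ are products of two bounded elements of $L^2(0,T;Y)$, so they belong to this space. By \eqref{eq:K1}, $\pm\eta_k\in\K$. Since $\eta_k\to\eta$ in $L^2(Q)$, \eqref{eq:sym} yields
\[
\int_\NN j(\bar h)\,\lambda\,\psi(\bar h/\hat a_1)\le0 .
\]
Letting $\psi$ decrease to the characteristic function of the point $\theta/\hat a_1$, we arrive at $j(\theta)\int_{\{\bar h=\theta\}}\lambda\le0$. For a convex kink, this and \eqref{eq:lampos} give the claim.
\end{proof}

\section{Counterexamples and lower bounds for the two damage models}\label{sec:neg}

All examples in this section are built from data of the following kind.

\begin{assumption}\label{as:ex}
\begin{enumerate}
\item[]
\item $\kappa$ is positive on $[0,\infty)$, the set $\Theta$ is finite and nonempty, and $\kappa$ is $C^\infty$ on each of the closed intervals into which $\Theta$ divides $\R$.
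\item $J(q,\ell)=\frac12\|q-q_d\|^2+\frac12\|\ell-\ell_d\|^2$ with targets $q_d,\ell_d\in L^2(Q)$.
\end{enumerate}
\end{assumption}

The idea is to create a damage profile $\bar m$ by a short initial pulse, and to observe the fatigue at later times which lie in proper gaps. At these times the fatigue is at rest, and we can make it rest at a kink.

\begin{definition}[Test configurations]\label{def:test}
A \emph{test configuration} consists of
\begin{itemize}
\item a nonnegative function $\bar m\in C_c^\infty(\Omega)$, for which we write $P:=\{\bar m>0\}$;
\item an open set $\omega$ with $\overline\omega\subset\Omega$ such that $M\bar m$ is locally constant near $\overline\omega$;
\item a nonempty finite union $W$ of open intervals, each of which has its closure in a proper gap.
\end{itemize}
It is \emph{delayed} if $a$ has an initial gap $(0,r_0)$ and $W$ is an interval of length less than $r_0$. A \emph{weight} is a function $\phi\in C_c^\infty(W\times\omega)$ with $\|\phi\|_{C^2}\le1$, which has to be nonnegative unless the configuration is delayed. For $m\in L^2(\Omega)$ we set
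\[
\Gamma_\phi(m):=-\int_Q j\big(\hat a(t)M\bar m(x)\big)\,\phi(t,x)\,\hat a(t)\,|Mm(x)|\,dx\,dt .
\]
\end{definition}

\begin{proposition}[A family of tracking problems]\label{prop:test}
Let Assumption \ref{as:ex} hold. For each test configuration there are a load $\lb$ with $\bar h=\hat a\,M\bar m$ in $W\times\Omega$, constants $\gamma,c>0$, and an affine map $\phi\mapsto(q_d,\ell_d)$, given by \eqref{eq:targets} below, with the following properties. For every weight $\phi$, the function $\lambda=\gamma\phi$ belongs to $\K$ and solves \eqref{eq:ssd}. Moreover:
\begin{enumerate}
\item If $\Gamma_\phi(m)\ge0$ for all $m\in L^2(\Omega)$ which vanish outside $P$, then
\[
\hat J(\ell)\ge\hat J(\lb)+\tfrac14\|\ell-\lb\|^2\qquad\forall\,\ell\in L^2(Q).
\]
\item If $\Gamma_\phi(m)=-d<0$ for some $m\in C_c^\infty(P)$ with $\|m\|_{C^2}\le1$, then $\hat J'(\lb;\delta\ell)\le-c\,d^2$ for some $\delta\ell$ with $\|\delta\ell\|=1$.
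\end{enumerate}
\end{proposition}

\begin{proof}
No constant in this proof depends on $\phi$ or $m$.

\emph{Step 1: the load.} Let $t_1:=\sup W-r_0$ in the delayed case, so that $0<t_1<\inf W$, and let $t_1:=\sup W<T$ otherwise. In both cases the values of $G\eta$ on $W$ depend only on the restriction of $\eta$ to $(0,t_1)$. We fix $t_0>0$ so small that
\[
2t_0<\min(t_1,\inf W),\qquad\hat a(t_0)\|\bar m\|_{L^\infty}<\min\Theta,\qquad\hat a(t-s)=\hat a(t)\quad\forall\,t\in W,\ s\in[0,2t_0].
\]
Choose $\psi_0,\psi_1,\psi_2\in C_c^\infty(\Omega)$ with values in $[0,1]$ as follows. We require $\psi_0=1$ on $P$, $\psi_1=1$ on $\omega\cup\operatorname{supp}\psi_2$, and that $M\bar m$ is locally constant near $\operatorname{supp}\psi_1$. In the delayed case $\psi_2=1$ on $\omega$, and otherwise $\psi_2\equiv0$. Define $\bar q$ by $\bar q(0)=0$ and
\[
\qd:=t_0^{-1}\chi_{(0,t_0)}\,\bar m+\chi_W\,\psi_2,\qquad\text{and put}\quad\Psi:=\chi_{(0,t_0)}\,\psi_0+\chi_W\,\psi_1 .
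\]
Then $\bar h=G\qd$ equals $\hat a\,M\bar m$ for $t\in W$. For $t<t_0$ it is a multiple of the smooth function $M\bar m$ and stays below $\min\Theta$. Consequently, $\Psi\kappa(\bar h)$ is smooth and compactly supported with respect to $x$, with bounds which are uniform in $t$. By Remark \ref{rem:models} there is $\lb\in L^2(Q)$ with
\[
\B\lb=\V\qd-\A\bar q+\Psi\,\kappa(\bar h).
\]
The corresponding slack is $\bar\sigma=(1-\Psi)\kappa(\bar h)\ge0$, and $\bar\sigma\qd=0$. Hence $\bar q$ is the state of $\lb$. Every weight satisfies
\begin{equation}\label{eq:weight}
\phi+\qd\ge0\qquad\text{and}\qquad\bar\sigma\phi=0,
\end{equation}
so that $\phi\in\K$.

\emph{Step 2: the targets.} Take smooth functions $p_0,p_1:[0,T]\to[0,1]$ with $p_0=1$ on $[0,t_0]$, $p_0=0$ on $[2t_0,T]$, $p_1=1$ on $[0,t_1]$ and $p_1(T)=0$. In the delayed case we also require $p_1=0$ on $W$. The function $p(t,x):=p_1(t)\big(1-p_0(t)\chi_P(x)\big)$ is nonnegative and belongs to $H^1_T(0,T;L^2(\Omega))$. It vanishes where $\qd>0$, and it equals $1$ on $((0,t_1)\times\Omega)\setminus((0,2t_0)\times P)$. With $C_0:=L_\kappa T\hat a(T)$ and a number $\gamma>0$ to be fixed in Step 3, we set
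\begin{equation}\label{eq:targets}
q_d:=\bar q+\gamma\big(\A\phi+\V\dot\phi-H^*(\kappa_0'(\bar h)\phi)+C_0\,\dot p\big),\qquad\ell_d:=\lb+\gamma\B^*\phi .
\end{equation}
Both functions belong to $L^2(Q)$, and $\lambda=\gamma\phi$ solves \eqref{eq:ssd}. Integration by parts in time and \eqref{eq:split} turn the definition of $\Lambda$ into
\begin{equation}\label{eq:Lam}
\Lambda(\eta)=\gamma\Big(C_0\int_Qp\,\eta-\int_Qj(\bar h)\,\phi\,|G\eta|\Big)\qquad\forall\,\eta\in L^2(0,T;Y).
\end{equation}
Suppose that $\eta\ge0$ a.e.\ where $\qd=0$, and let $m_\eta:=\chi_P\int_0^{2t_0}\eta(s)\,ds$. For $t\in W$, the part of $\eta$ in $(0,2t_0)\times P$ contributes exactly $\hat a(t)Mm_\eta$ to $G\eta(t)$. On the rest of $(0,t_1)\times\Omega$ we have $|\eta|=p\eta$, and $p\eta\ge0$ holds everywhere. Since $M$ does not increase the $L^1$ norm,
\[
\|G\eta(t)-\hat a(t)Mm_\eta\|_{L^1(\Omega)}\le\hat a(T)\int_Qp\,\eta\qquad\forall\,t\in W .
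\]
As $|j(\bar h)\phi|\le L_\kappa$, the choice of $C_0$ gives
\begin{equation}\label{eq:LamGam}
\Lambda(\eta)\ge\gamma\,\Gamma_\phi(m_\eta).
\end{equation}

\emph{Step 3: optimality.} Let $\ell$ be any load, with state $q$ and slack $\sigma$. Then $\eta:=\dot q-\qd$ is nonnegative where $\qd=0$, so \eqref{eq:LamGam} applies. The definition of the slack yields
\begin{equation}\label{eq:diff}
\B(\ell-\lb)=\V\eta-\A\II\eta+\kappa'(\bar h;G\eta)+\varrho-(\sigma-\bar\sigma),
\end{equation}
where $\varrho:=\kappa(\bar h+G\eta)-\kappa(\bar h)-\kappa'(\bar h;G\eta)$. We expand the quadratic objective and use \eqref{eq:ssd}, \eqref{eq:diff} and $\bar\sigma\phi=0$. This leads to
\[
\hat J(\ell)-\hat J(\lb)\ge\Lambda(\eta)-\gamma\int_Q\phi\,\varrho+\gamma\dual{\sigma}{\phi}+\tfrac12\|\ell-\lb\|^2 .
\]
By Lemma \ref{lem:S} and \eqref{eq:diff}, $\|\eta\|_{L^2(0,T;Y)}+\|\sigma-\bar\sigma\|_{L^2(0,T;Y^*)}\le C\|\ell-\lb\|$. On $W\times\omega$ the function $\bar h$ takes finitely many values. Since $\kappa$ is piecewise smooth and globally Lipschitz continuous, we have $|\varrho|\le C|G\eta|^2$ there. Thus $|\int_Q\phi\varrho|\le C\|\ell-\lb\|^2$. Furthermore, \eqref{eq:weight}, $\dual{\sigma}{\dot q}=0$ and $\dual{\bar\sigma}{\eta}=\dual{\bar\sigma}{\dot q}\ge0$ imply
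\[
\dual{\sigma}{\phi}\ge-\dual{\sigma}{\qd}=\dual{\sigma}{\eta}\ge\dual{\sigma-\bar\sigma}{\eta}\ge-C\|\ell-\lb\|^2 .
\]
Altogether, $\hat J(\ell)-\hat J(\lb)\ge\gamma\,\Gamma_\phi(m_\eta)+(\frac12-C_1\gamma)\|\ell-\lb\|^2$ with a constant $C_1$ independent of $\gamma$. The choice $\gamma:=1/(4C_1)$ proves the first assertion.

\emph{Step 4: descent.} Let $m$ be as in the second assertion and put $\eta:=t_0^{-1}\chi_{(0,t_0)}m$. Then $\eta\in\K$ by \eqref{eq:K1}, and $\Lambda(\eta)=-\gamma d$ by \eqref{eq:Lam}. On $\{\Psi<1\}$ we have $\bar\sigma>0$ and $\qd=0$, while $\bar\sigma=0$ elsewhere. By \eqref{eq:K2}, all elements of $\KK(t)\subset[\bar\sigma(t)]^\perp$ therefore vanish on $\{\Psi(t,\cdot)<1\}$. Hence $\eta$ and $\nu:=-(1-\Psi)\kappa'(\bar h;G\eta)$ form a complementary pair with $\dual{\nu}{\lambda}=0$. From \eqref{eq:param} and \eqref{eq:D} we get
\[
D(g)=-\gamma d\qquad\text{for}\quad g:=\V\eta-\A\II\eta+\Psi\,\kappa'(\bar h;G\eta).
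\]
By the properties of $\bar h$ found in Step 1, the last summand of $g$ is Lipschitz continuous in $x$, uniformly in $t$ and $m$. Its support in $x$ lies in a fixed compact subset of $\Omega$. We mollify it in $x$ with a small radius $\tau$. This changes it by at most $C\tau$, and the result has spatial derivatives up to order two bounded by $C/\tau$. By Remark \ref{rem:models}, the modified $g$ equals $\B\delta\ell$ with $\|\delta\ell\|\le C/\tau$. The Lipschitz constant of $D$ is bounded uniformly in $\phi$, whence $\hat J'(\lb;\delta\ell)\le-\gamma d+C\tau$. As $d\le C$, we may take for $\tau$ a small fixed multiple of $d$. Normalizing $\delta\ell$ finishes the proof.
\end{proof}

\subsection{Local history}\label{sec:loc}

With a single proper gap and no delay, the proof of Theorem \ref{thm:pos} could vary the fatigue at each kink separately, and $\lambda$ had a sign on $\NN$. A second proper gap lets the same damage be observed at two different kinks. An initial gap allows the damage to grow while the fatigue is at rest, so that $\lambda$ may change sign. Either effect is enough for a counterexample.

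\begin{theorem}[Classification of the kernels for local history]\label{thm:loc}
Let $M=\mathbb I$. In each of the settings {\rm(I)} and {\rm(II)}, the following are equivalent:
\begin{enumerate}
\item $a$ has at most one gap;
\item for all $\kappa$ and $J$ as in Assumption \ref{as:stand}, every local minimizer of \eqref{P} is strongly stationary.
\end{enumerate}
If $a$ has at least two gaps, there are a positive, nonincreasing, piecewise affine $\kappa$ with two kinks and a tracking objective such that \eqref{P} has a unique global minimizer, and this minimizer is not strongly stationary. If one of these gaps is initial, such an objective exists for every $\kappa$ as in Assumption \ref{as:ex}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:pos} it suffices to construct the examples. Let $\omega$ be a ball with $\overline\omega\subset\Omega$ and let $b\in C_c^\infty(\omega)$ be nonnegative and nonzero. Below, $\rho_1,\rho_2\in C_c^\infty(W)$ are nonnegative functions with integral $1$ and disjoint supports.

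Suppose first that $a$ has an initial gap and a proper gap of level $\hat a_1$. Let $\kappa$ satisfy Assumption \ref{as:ex} and let $\theta$ be a kink. We choose $\bar m$ equal to $\theta/\hat a_1$ near $\overline\omega$, and we let $W$ be an interval in the proper gap which is so short that the configuration is delayed. Let $\phi$ be a small positive multiple of $(\rho_1-\rho_2)b$. Then $\Gamma_\phi\equiv0$, since $\hat a$ is constant on $W$ and $\int_W(\rho_1-\rho_2)\,dt=0$.

Suppose now that $a$ has two proper gaps, with levels $\hat a_1<\hat a_2$. Let $\kappa$ be equal to $2$ on $(-\infty,\hat a_1]$, equal to $1$ on $[\hat a_2,\infty)$, and affine in between. Then $j(\hat a_2)=-j(\hat a_1)>0$. We choose $\bar m=1$ near $\overline\omega$, and we let $W$ consist of one interval in each of the two gaps, with $\rho_i$ supported in the $i$-th interval. Let $\phi\ge0$ be a small positive multiple of $(\hat a_2\rho_1+\hat a_1\rho_2)b$. Then $\Gamma_\phi(m)$ is a multiple of
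\[
\hat a_1\hat a_2\,\big(j(\hat a_1)+j(\hat a_2)\big)\int_\Omega b\,|m|\,dx=0 .
\]

In both cases Proposition \ref{prop:test} shows that $\lb$ is the unique global minimizer. On the other hand, $j(\bar h)\lambda=\gamma\,j(\bar h)\phi$ is positive on one of the two sets $\{\rho_ib>0\}$. By Theorem \ref{thm:crit}, $\lb$ is not strongly stationary.
\end{proof}

The failure is not caused by an unfortunate choice of the condition \eqref{eq:ssc}.

\begin{corollary}[No pointwise substitute]
Let $M=\mathbb I$, let $a$ have at least two gaps, and let $\kappa$ and $\lb$ be as in the preceding proof. Given arbitrary sets $Z(t,x)\subset\R^2$, replace \eqref{eq:ssc} by
\[
(\lambda(t,x),\mu(t,x))\in Z(t,x)\quad\text{a.e.\ in }Q .
\]
If the modified system is solvable for every tracking objective for which $\lb$ is a global minimizer, then it is also solvable for a tracking objective for which $\lb$ is not B-stationary.
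\end{corollary}

\begin{proof}
The targets $(\bar q,\lb)$ give a solution $(\xi_0,0,\mu_0)$, and those of Theorem \ref{thm:loc} give a solution $(\xi_1,\gamma\phi,\mu_1)$. Let $E:=\{j(\bar h)\phi>0\}$. Then $\chi_E\phi$ is one of the two summands of $\phi$, and it is itself a weight. We set
\[
\lambda:=\gamma\chi_E\phi\in\K,\qquad\mu:=\chi_E\mu_1+(1-\chi_E)\mu_0,\qquad\xi:=\V\lambda .
\]
Clearly $(\lambda,\mu)\in Z$ a.e., and \eqref{eq:ssb} follows from \eqref{eq:fprime} and $\lambda\in\K$. Equations \eqref{eq:ssa} and \eqref{eq:ssd} now define targets in $L^2(Q)$. For these, $\lb$ is not B-stationary, because \eqref{eq:sym} fails for $\eta=\qd$: indeed, $\int_Qj(\bar h)\lambda\bar h>0$.
\end{proof}

\subsection{Averaged history}\label{sec:av}

We now let $M=M_r$ and place the damage in four strips along the sides of an averaging cube. The variations of the fatigue near the centre of the cube are then of the form $U(x_1)-V(x_2)$. In this way $\Gamma_\phi$ becomes a weighted sum of distances, and such a sum can count the edges in a cut of a graph. We use the fact that it is NP-complete to decide whether a given graph has a cut with more than $k$ edges \cite{GJS}.

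\begin{theorem}[Hardness of recognizing optimality]\label{thm:hard}
Consider either of the settings {\rm(I)} and {\rm(II)} with $M=M_r$, and suppose that $\Omega$ contains a closed axis-parallel cube of side $3r$. Let Assumption \ref{as:ex} hold, let $a$ have a proper gap, and assume that
\begin{enumerate}
\item[(a)] $\kappa$ has a concave kink at some $\theta>0$ and a convex kink at $2\theta$, as is the case for $\kappa(h)=\min(2,\max(1,3-h))$; or
\item[(b)] $a$ also has an initial gap.
\end{enumerate}
Then there are a load $\lb$, a constant $c>0$ and an affine map $\phi\mapsto(q_d,\ell_d)$ with the following property. To each graph with $n\ge2$ vertices and each integer $0\le k\le n^2$ there corresponds a function $\phi$, given by \eqref{eq:w} and \eqref{eq:phi} in terms of $O(n^2)$ integers of size $O(n^2)$ which are computable in polynomial time, such that:
\begin{enumerate}
\item if no cut has more than $k$ edges, then $\lb$ is the unique global minimizer of \eqref{P};
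\item otherwise, $\hat J'(\lb;\delta\ell)\le-c\,n^{-18}$ for some $\delta\ell$ with $\|\delta\ell\|=1$.
\end{enumerate}
In particular, with these integers as input, it is coNP-hard to decide whether $\lb$ is B-stationary, whether it is locally optimal, and whether it is globally optimal.
\end{theorem}

\begin{proof}
We translate $\Omega$ and take $r$ as the unit of length, which only affects constants. Thus $r=1$ and $[-1,2]^N\subset\Omega$. Let
\[
B_0:=(-\tfrac14,\tfrac14),\qquad B_1:=(0,\tfrac12),\qquad E':=(\tfrac1{20},\tfrac1{10}),\qquad E:=(\tfrac25,\tfrac9{20}).
\]
We write the construction for $N=2$. If $N=3$, all planar sets are to be multiplied by $B_0$, and the functions $\bar m$, $w$, $m$ constructed below by a fixed smooth probability density in $x_3$. This density is positive exactly on $B_0$ in the case of $\bar m$, and compactly supported in $B_0$ for $w$ and $m$. As $B_0$ has length less than $1$, the third coordinate does not enter the formulas.

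\emph{Step 1: the configuration.} Consider the disjoint rectangles
\[
P_1^\pm:=(B_1\pm1)\times B_0,\qquad P_2^\pm:=B_0\times(B_1\pm1),\qquad P_*:=(\tfrac98,\tfrac{11}8)^2,
\]
and the sets $\omega_0:=(E'\cup E)^2$ and $\omega_*:=(\frac32,\frac74)^2$. In case (a), $P$ is the union of the five rectangles and $\omega:=\omega_0\cup\omega_*$. In case (b) we leave out $P_*$ and $\omega_*$, and $\theta$ denotes any kink.

Let $m\in L^2(\Omega)$ vanish outside $P$. For $s\in B_1$ define
\begin{align*}
U(s)&:=2^{-N}\Big(\int_{P_1^-\cap\{y_1>s-1\}}m\,dy+\int_{P_1^+\cap\{y_1<s+1\}}m\,dy\Big),\\
V(s)&:=-2^{-N}\Big(\int_{P_2^-\cap\{y_2>s-1\}}m\,dy+\int_{P_2^+\cap\{y_2<s+1\}}m\,dy\Big),
\end{align*}
and let $m_*:=2^{-N}\int_{P_*}m\,dy$. For $x\in B_1^2$, both intervals $(x_i-1,x_i+1)$ contain $B_0$. Moreover, the averaging cube around $x$ contains $P_*$ if $x_1,x_2>\frac38$, and it misses $P_*$ if $x_1<\frac18$ or $x_2<\frac18$. For $x$ near $\overline{\omega_*}$ it contains $P_*$ and misses the other four rectangles. Therefore
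\begin{equation}\label{eq:Mm}
Mm(x)=\begin{cases}U(x_1)-V(x_2)+m_*&\text{on }E\times E,\\ U(x_1)-V(x_2)&\text{on }\omega_0\setminus(E\times E),\\ m_*&\text{on }\omega_*,\end{cases}
\end{equation}
and each formula remains valid near the closure of the respective set.

Let $\hat a_1$ be the level of a proper gap. We choose $\bar m\in C_c^\infty(\Omega)$ nonnegative and positive exactly on $P$, such that its restriction to $P_i^+$ is a translate of its restriction to $P_i^-$, $i=1,2$. For $m=\bar m$ the functions $U$ and $V$ are then constant, and we adjust the amplitudes so that $U-V=\theta/\hat a_1$ and, in case (a), $m_*=\theta/\hat a_1$. Let $W$ be an interval with closure in the gap. In case (b) we take it so short that the configuration is delayed. Proposition \ref{prop:test} provides $\lb$ and the affine map. In case (a),
\begin{equation}\label{eq:levels}
\bar h=2\theta\ \text{ on }W\times(E\times E),\qquad\bar h=\theta\ \text{ on the rest of }W\times\omega,
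\end{equation}
while in case (b) $\bar h=\theta$ on all of $W\times\omega$. None of these objects depends on the graph.

\emph{Step 2: cuts.} Let the graph have the vertices $1,\dots,n$ and the edge set $\mathcal E$. For $u=(u_0,\dots,u_{n+1})\in\R^{n+2}$ put
\[
F(u):=k|u_0-u_{n+1}|-\sum_{\{i,l\}\in\mathcal E}|u_i-u_l|+n\sum_{i=1}^n\big(|u_i-u_0|+|u_i-u_{n+1}|-|u_0-u_{n+1}|\big).
\]
Collecting terms, we write $F(u)=\sum_{i<l}F_{il}|u_i-u_l|$ with integers $F_{il}$, and $K:=\sum_{i<l}|F_{il}|\le4n^2$.

Let $u\in\{0,1\}^{n+2}$ and $X:=\{1\le i\le n:u_i\ne u_0\}$. If $u_0=u_{n+1}$, then $F(u)\ge-n|X|+2n|X|\ge0$. If $u_0\neq u_{n+1}$, then $F(u)$ equals $k$ minus the number of edges leaving $X$. For a general $u$ we have $F(u)=\int_\R F(u^\tau)\,d\tau$, where $u^\tau_i:=1$ if $u_i>\tau$ and $u_i^\tau:=0$ otherwise. Hence $F\ge0$ on $\R^{n+2}$ if no cut has more than $k$ edges. In the opposite case, $F(u)\le-1$ for some $u\in\{0,1\}^{n+2}$.

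To match the pattern of \eqref{eq:Mm}, we use four copies $u,u',v,v'\in\R^{n+2}$ of the variable and set
\begin{align*}
\Xi(u,u',v,v',m_*)&:=\sum_{i<l}F_{il}^+\,|u_i-v_l'|-\sum_{i<l}F_{il}^-\,|u_i-v_l+m_*|+K\,\Sigma,\\
\Sigma&:=|m_*|+\sum_{i=0}^{n+1}\big(|u_i-v_i'|+|u_i'-v_i'|+|u_i'-v_i|\big).
\end{align*}
By the triangle inequality, $|u_i-v'_l|$ and $|u_i-v_l+m_*|$ differ from $|u_i-u_l|$ by at most $\Sigma$. Thus
\begin{equation}\label{eq:Xi}
\Xi(u,u',v,v',m_*)\ge F(u)=\Xi(u,u,u,u,0).
\end{equation}

\emph{Step 3: the weight.} Divide each of $E$ and $E'$ into $n+2$ intervals of equal length. Let $b_i$ and $b_i'$, $0\le i\le n+1$, be probability densities supported in the middle thirds of the subintervals of $E$ and $E'$, respectively, all obtained from one fixed smooth function by translation and dilation. Let $b_*\in C_c^\infty(\omega_*)$ be a fixed probability density in case (a), and $b_*:=0$ in case (b). With $(b\otimes b')(x):=b(x_1)b'(x_2)$ we define
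\begin{equation}\label{eq:w}
w:=\sum_{i<l}F_{il}^+\,b_i\otimes b_l'-\sum_{i<l}F_{il}^-\,b_i\otimes b_l+K\Big(b_*+\sum_{i=0}^{n+1}\big(b_i\otimes b_i'+b_i'\otimes b_i'+b_i'\otimes b_i\big)\Big).
\end{equation}
Different products have disjoint supports, and each has $C^2$ norm at most $Cn^4$. So $\|w\|_{C^2}\le Cn^6$. Fix a probability density $\rho\in C_c^\infty(W)$ and set
\begin{equation}\label{eq:phi}
\phi(t,x):=-c_0\,n^{-6}\,\frac{\rho(t)\,w(x)}{j(\bar h(t,x))}\qquad\text{on }W\times\omega .
\end{equation}
The denominator is locally constant and nonzero. For a sufficiently small $c_0>0$, independent of the graph, we have $\|\phi\|_{C^2}\le1$. Further, $w\le0$ on $E\times E$ and $w\ge0$ elsewhere, so that $\phi\ge0$ in case (a), by \eqref{eq:levels}. Hence $\phi$ is a weight in both cases, and
\[
\Gamma_\phi(m)=c_0\,\hat a_1\,n^{-6}\int_\Omega w\,|Mm|\,dx .
\]
Let $X_i,Y_i$ have the density $b_i$ and let $X_i',Y_i'$ have the density $b_i'$, all these random variables being independent. If $m$ vanishes outside $P$, then \eqref{eq:Mm} shows that
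\begin{equation}\label{eq:mean}
\int_\Omega w\,|Mm|\,dx=\mathbb E\ \Xi\Big(\big(U(X_i)\big)_i,\big(U(X_i')\big)_i,\big(V(Y_i)\big)_i,\big(V(Y_i')\big)_i,m_*\Big).
\end{equation}
Note that $m_*=0$ in case (b).

\emph{Step 4: conclusion.} If no cut has more than $k$ edges, \eqref{eq:mean} and \eqref{eq:Xi} give $\Gamma_\phi(m)\ge0$ for all such $m$. The first assertion follows from Proposition \ref{prop:test}.1.

Otherwise, take $u\in\{0,1\}^{n+2}$ with $F(u)\le-1$. There is $U_0\in C_c^\infty(B_1)$ with $U_0=u_i$ on the supports of $b_i$ and $b_i'$ for all $i$, and with $\|U_0\|_{C^3}\le Cn^3$. With a fixed probability density $b\in C_c^\infty(B_0)$ we set
\[
m(y):=2^N\big(U_0'(y_1-1)\,b(y_2)-b(y_1)\,U_0'(y_2-1)\big).
\]
Then $m\in C_c^\infty(P_1^+\cup P_2^+)$ and $\|m\|_{C^2}\le Cn^3$. For this function, $U=V=U_0$ and $m_*=0$, so the integral in \eqref{eq:mean} equals $F(u)\le-1$. Hence $\Gamma_\phi(m/\|m\|_{C^2})\le-c\,n^{-9}$, and the second assertion follows from Proposition \ref{prop:test}.2.

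For these instances, each of the three properties of $\lb$ named in the theorem is equivalent to the absence of a cut with more than $k$ edges. This proves the coNP-hardness.
\end{proof}

\begin{corollary}[Classification of the kernels for averaged history]
Let $M=M_r$ and let $\Omega$ contain a closed axis-parallel cube of side $3r$. Then every local minimizer of \eqref{P} is strongly stationary, for all $\kappa$ and $J$ as in Assumption \ref{as:stand}, if and only if $a$ has no proper gap.
\end{corollary}

\begin{proof}
One implication is Theorem \ref{thm:pos}. If there is a proper gap, we apply Theorem \ref{thm:hard}(a) to a graph with at least one edge and to $k=n^2$. Then $\lb$ is the global minimizer. Since $w$ is negative somewhere, \eqref{eq:phi} shows that \eqref{eq:sign} is violated.
\end{proof}

\begin{remark}
The functions $\phi$ in Theorem \ref{thm:hard} vary on the length scale $1/n$, and the rate of descent is only polynomially small. The difficulty is therefore not hidden in exponentially fine features of the data. Unless $\mathrm{NP}=\mathrm{coNP}$, the optimal instances have no certificates of optimality which are of polynomial size and can be verified in polynomial time, whether or not these take the form of multipliers.
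\end{remark}

\begin{remark}
The numbers of kinks in Theorem \ref{thm:hard} are the smallest for which strong stationarity can fail. In case (b) one kink suffices, so that the differentiability of $\kappa$ assumed in \cite[Assumption 4.1]{Betz} cannot in general be given up at even a single point. Without an initial gap, Theorem \ref{thm:pos} shows that a convex and a concave kink are both needed. Our construction in case (a) uses that they lie at $2\theta$ and $\theta$, and we make no claim for other positions. Kernels which change sign are not covered by our classifications.
\end{remark}

\end{document}
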